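# Hölder Continuity of Minimal Points of Convex Sets for Almost All Positions of the Cone

Claude

*Autonomous unpublished manuscript*

Upper Hölder continuity of the minimal points of a perturbed set is known to follow from a growth condition on the rate of containment. We show that for a compact convex set in $\mathbb R^n$, $n\ge2$, and almost every rotation of a closed convex pointed cone, no growth condition has to be assumed. The minimal points are then upper and lower Hölder continuous of every order below $1/n$ under compact perturbations of the set (convex ones, if the cone has empty interior), and of every order below $1/(n-1)$ under perturbations of the cone. For $n=2$ the limiting orders are attained. For $n\ge3$ and any nonzero polyhedral pointed cone they fail, for a suitable convex body, on a set of rotations of positive measure. For almost every linear objective with $n$ criteria on a compact convex feasible set, we obtain every order below $1/(n+1)$ for the efficient solutions, whatever the number of variables.

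*Keywords:* Minimal points, rate of containment, Hölder multivalued mappings, cap coverings, parametric vector optimization

## 1. Introduction

A central question of stability analysis in vector optimization is how far the set $Min(A|\mathcal K)$ of minimal points can move when $A$ is perturbed. A basic answer is due to Bednarczuk [2, Theorem 4.2]. Let $\operatorname{int}\mathcal K\ne\emptyset$, and let $\Gamma$, with $\Gamma(u_0)=A$, be upper Hölder of order $\ell_1$ and lower Hölder of order $\ell_2$ at $u_0$. Suppose that the rate of containment of $A$ satisfies $\delta(\varepsilon)\ge c\varepsilon^p$ with $p\ge1$. Then, under a weak compactness assumption, $M(u)=Min(\Gamma(u)|\mathcal K)$ is upper Hölder of order $\min\{\ell_1,\ell_2\}/p$. For Hölder calmness, cones with empty interior, lower estimates and solution mappings see [3], [4], [8]. These results also start from a quantitative assumption on the problem. Estimates derived from the structure of the data are available for linear problems [5] and for classes of semialgebraic problems [9].

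In this paper we remove the growth assumption for arbitrary compact convex sets in $\mathbb R^n$. This is impossible for every position of the cone, as a square ordered by $\mathbb R^2_+$ shows. We do it for almost every position, and we determine exactly which exponents $p$ are valid for all such sets and cones. They are $p>n$ when $n\ge3$, and $p\ge2$ when $n=2$. The conclusion is also stronger than in [2]. It is two-sided, the cone may be perturbed together with the set, and for convex perturbations the cone may have empty interior.

In Section 2 we show that in any normed space a growth condition is necessary as well as sufficient. In Section 3 we estimate the probability that the rate of containment of a convex set is small. Section 4 contains the main result, Theorem 4.3. In Section 5 we prove that the exponent $p=n$ fails for $n\ge3$ and polyhedral cones; whether a particular non-polyhedral cone can do better is not decided here. Section 6 treats efficient solutions.

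The closest geometric results known to us are qualitative. Ewald, Larman and Rogers [7] proved that the directions of segments on the boundary of a convex body form a null set. So do the rotations for which two convex bodies have parallel segments in parallel supporting hyperplanes, see Schneider [12, Section 2.3]. Lemma 3.2 is a version of the cap covering of [7] and [1]. Lemma 3.3 uses the idea of Minty's parametrization [11], and Section 5 uses Kaufman's energy method for projections [10].

Throughout, $Y$ is a normed space with closed unit ball $B$, and $B(y,r)=y+rB$. Unless stated otherwise, cones denoted by $\mathcal K,\mathcal K'$ are closed, convex, pointed and different from $\{0\}$. A point $y\in A$ is minimal if $(y-\mathcal K)\cap A=\{y\}$. A multivalued mapping $\Gamma$ on a normed space is upper Hölder of order $\ell$ at $u_0$ if $\Gamma(u)\subset\Gamma(u_0)+L\|u-u_0\|^\ell B$ for some $L$ and all $u$ near $u_0$. It is lower Hölder if the same holds with $\Gamma(u)$ and $\Gamma(u_0)$ interchanged. We measure a perturbation $A'$ of $A$ by a number $t>0$ such that
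$$A'\subset A+tB,\qquad A\subset A'+tB. \tag{1}$$

## 2. Containment Property

Let $A(\varepsilon)=\{y\in A\mid d(y,Min(A|\mathcal K))\ge\varepsilon\}$. The rate of containment of [2] is
$$\delta(\varepsilon)=\inf_{y\in A(\varepsilon)}\sup\{r\ge0\mid y-\eta+rB\subset\mathcal K\text{ for some }\eta\in Min(A|\mathcal K)\}.$$

**Definition 2.1.** The **depth** of $y\in A$ is $\sigma(y)=d(y,Y\setminus(A+\mathcal K))$. We put $\hat\delta(\varepsilon)=\inf_{y\in A(\varepsilon)}\sigma(y)$.

Clearly $\delta\le\hat\delta$. Suppose that $A\subset Min(A|\mathcal K)+\mathcal K$ and $e+\kappa B\subset\mathcal K$, where $\|e\|=1$, $\kappa>0$. Then $\delta\ge\kappa\hat\delta$, because $y-re\in Min(A|\mathcal K)+\mathcal K$ for $0\le r<\sigma(y)$ and for $r=0$.

The sufficiency in the next proposition is the argument of [2], in which compactness is not needed.

**Proposition 2.2.** *Let $Min(A|\mathcal K)\neq\emptyset$ and $p\ge1$. If $\operatorname{int}\mathcal K\ne\emptyset$, the following are equivalent:*

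(i) *$\hat\delta(\varepsilon)\ge c\varepsilon^p$ for some $c>0$ and all small $\varepsilon>0$;*

(ii) *whenever $\Gamma(u_0)=A$ and $\Gamma$ is upper Hölder of order $\ell_1$ and lower Hölder of order $\ell_2$ at $u_0$, the mapping $M$ is upper Hölder of order $\min\{\ell_1,\ell_2\}/p$ at $u_0$.*

*For any $\mathcal K$, if* (i) *fails, then* (ii) *fails for some $\Gamma$ with $\ell_1=\ell_2=1$, which is convex-valued if $A$ is convex.*

*Proof.* Let $e+\kappa B\subset\mathcal K$, $\|e\|=1$, and let (1) hold. Then
$$\eta'-(2t/\kappa)e\notin A+\mathcal K\quad\text{for all }\eta'\in Min(A'|\mathcal K). \tag{2}$$
Otherwise some $a'\in A'$ would satisfy $\eta'-a'\in\mathcal K+(2t/\kappa)e+tB\subset\operatorname{int}\mathcal K$, contrary to minimality. Hence a point $y\in A$ with $\|y-\eta'\|\le t$ has $\sigma(y)\le(1+2/\kappa)t$. Under (i) this gives $d(\eta',Min(A|\mathcal K))=O(t^{1/p})$, and (ii) follows.

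If (i) fails, there are $\varepsilon_j\to0$, $y_j\in A(\varepsilon_j)$ and $z_j\notin A+\mathcal K$ with $t_j=\|z_j-y_j\|<\varepsilon_j^p/j$. We may assume that the $t_j$ are distinct. Let $A_j=A\cup\{z_j\}$, or the convex hull of this set if $A$ is convex. In both cases $z_j$ is minimal in $A_j$. For large $j$,
$$d(z_j,Min(A|\mathcal K))\ge\varepsilon_j/2\ge(jt_j)^{1/p}/2.$$
Take $u_0=0$, $\Gamma(t_j)=A_j$, and $\Gamma(u)=A$ for all other $u\in\mathbb R$. □

## 3. Rate of Containment of Convex Sets

From now on $Y=\mathbb R^n$, $n\ge2$, with the Euclidean norm and unit sphere $\mathbb S$, and $A$ is nonempty, compact and convex. We write $\mathcal K^*=\{f\mid f\cdot k\ge0\text{ for }k\in\mathcal K\}$. The Haar probability on $O(n)$ is denoted by $\mathbb P$, and $\lesssim$ means an inequality up to a factor depending only on the dimension. In this section $\mathcal K$ may be any closed convex cone.

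**Definition 3.1.** The **chord rate** $\gamma(\varepsilon)=\gamma_{A,\mathcal K}(\varepsilon)$ is the least $t\ge0$ for which there are $x,y\in A$ and $f\in\mathbb S$ with
$$|y-x|=\varepsilon,\quad d(y-x,\mathcal K)\le t,\quad d(f,\mathcal K^*)\le t/\varepsilon,\quad f\cdot(y-a)\le t\ \text{ for all }a\in A. \tag{3}$$
For $\varepsilon>\operatorname{diam}A$ we put $\gamma(\varepsilon)=+\infty$.

Moving $x$ towards $y$ shows that $\gamma$ is nondecreasing. By compactness, the condition $\gamma(\varepsilon)\le t$ is closed under linear deformations of $A$ and rotations of $\mathcal K$. Hence the events below are measurable.

**Lemma 3.2.** *Let $\operatorname{diam}A=\Delta\ge1$, $0<h\le1$, and $D=A+B$. For $f\in\mathbb S$ put*
$$Z(f)=\{z\in D\mid f\cdot z\le\min_{D}f+h\},\qquad E(f)=Z(f)-Z(f).$$
*There are finitely many $f_i\in\mathbb S$ with $\sum_i\operatorname{vol}E(f_i)\lesssim h\Delta^{n-1}$ such that each $f\in\mathbb S$ satisfies, for some $i$,*
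$$E(f)\subset2(n+1)E(f_i),\qquad|f-f_i|\le2\sqrt{2h}.$$

*Proof.* Let $c_f$ be the centroid of $Z(f)$. Minkowski's inclusion $-(Z(f)-c_f)\subset n(Z(f)-c_f)$ gives $c_f+2\beta E(f)\subset Z(f)$, where $\beta=1/(2n+2)$. The sets $R(f)=c_f+\beta E(f)$ have volumes bounded away from zero. Choose a maximal, necessarily finite, family of pairwise disjoint sets $R(f_i)$. They lie in $D\setminus\operatorname{int}(A+(1-h)B)$, whose volume is $\lesssim h\Delta^{n-1}$ by Steiner's formula. This proves the volume bound.

Given $f$, take $z\in R(f)\cap R(f_i)$. If $w\in\beta E(f)$, then $z\pm w\in D$. Since $z\in Z(f_i)$, both values $f_i\cdot(z\pm w)$ are at most $\min_Df_i+2h$. If $z_0$ minimizes $f_i$ on $D$, it follows that $(z_0+z\pm w)/2\in Z(f_i)$. Thus $w\in E(f_i)$.

Finally, write $z=a-b$ with $a\in A$, $b\in B$. From $z\in Z(f)$ we get $f\cdot b\ge1-h$, so $|f-b|^2\le2h$. The same holds for $f_i$. □

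**Lemma 3.3.** *Let $0<\tau\le1/10$ and $\mathcal P=\{(g,k)\in(\mathcal K^*\cap\mathbb S)\times(\mathcal K\cap\mathbb S)\mid g\cdot k\le5\tau\}$. There are $J\lesssim\tau^{-(n-2)/2}$ pairs $(g_j,k_j)\in\mathcal P$ such that each $(g,k)\in\mathcal P$ satisfies, for some $j$,*
$$|g-g_j|\le9\sqrt\tau,\qquad|k-k_j|\le9\sqrt\tau,\qquad0\le g\cdot k_j\le91\tau.$$

*Proof.* Take a maximal $9\sqrt\tau$-separated subset of $\mathcal P\subset\mathbb R^{2n}$. The first two inequalities follow from maximality. The third follows from $g_j\cdot k\ge0$ and
$$g\cdot k_j+g_j\cdot k=g\cdot k+g_j\cdot k_j-(g-g_j)\cdot(k-k_j).$$

To bound $J$, consider the points $ak_j-bg_j\in4B$, where $a,b\in[1,2]\cap(1+9\sqrt\tau\,\mathbb Z)$. For distinct triples $(a,b,j)$, $(a',b',l)$ we have
$$|ak_j-a'k_l|^2+|bg_j-b'g_l|^2\ge(a-a')^2+(b-b')^2+|k_j-k_l|^2+|g_j-g_l|^2\ge81\tau,$$
$$(ak_j-a'k_l)\cdot(bg_j-b'g_l)\le ab\,g_j\cdot k_j+a'b'\,g_l\cdot k_l\le40\tau.$$
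So these points are $\sqrt\tau$-separated. There are at least $J/(81\tau)$ of them, whence $J/\tau\lesssim\tau^{-n/2}$. □

**Theorem 3.4.** *For all $\varepsilon,t>0$,*
$$\mathbb P\{\rho\mid\gamma_{A,\rho\mathcal K}(\varepsilon)\le t\}\lesssim(\operatorname{diam}A)^{n-1}\,t/\varepsilon^n.$$

*Proof.* By scaling we may take $\varepsilon=1$. Write $\tau=t$. We may assume that $\Delta=\operatorname{diam}A\ge1$ and $\tau\le1/10$, since otherwise the bound is trivial. Apply Lemma 3.2 with $h=6\tau$, and Lemma 3.3.

Let (3) hold for $\rho\mathcal K$, and put $v=y-x$. There are unit vectors $k\in\mathcal K$, $g\in\mathcal K^*$ with $|v-\rho k|\le2\tau$ and $|f-\rho g|\le2\tau$. Since $f\cdot v\le\tau$ and $g\cdot k\ge0$, we obtain
$$(g,k)\in\mathcal P,\qquad|f\cdot v|\le4\tau,\qquad\max\{f\cdot x,f\cdot y\}\le\min_Af+5\tau. \tag{4}$$
Hence $Z(f)\supset\{x,y\}+\{b\in B\mid f\cdot b\le\tau-1\}$. This cap of $B$ has height $\tau$ and a base of radius at least $\sqrt\tau$. Therefore
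$$v\in E(f),\qquad\{w\mid|w|\le\sqrt\tau,\ |f\cdot w|\le\tau/2\}\subset E(f).$$

Choose $i$ for $f$ and $j$ for $(g,k)$ as in the lemmas. The vector $w=\rho k_j-v$ satisfies $|w|\le11\sqrt\tau$ and $|f\cdot w|\le97\tau$. So $\rho k_j\in195E(f)$, and
$$\rho k_j\in390(n+1)E(f_i),\qquad|\rho g_j-f_i|\le18\sqrt\tau. \tag{5}$$

Now fix $i,j$. The vector $\rho k_j$ is uniform on $\mathbb S$, and $E(f_i)$ is convex and contains $0$. Thus the first event in (5) has probability $\lesssim\operatorname{vol}E(f_i)$. Given $\rho k_j$, the vector $\rho g_j$ is uniform on an $(n-2)$-sphere of radius at least $1/2$. So the second event has conditional probability $\lesssim\tau^{(n-2)/2}$. Summing over $i$ and $j$ gives the bound $\lesssim\sum_i\operatorname{vol}E(f_i)\lesssim\tau\Delta^{n-1}$. □

Call $p$ **admissible** if $p>n$, or if $p=n=2$.

**Corollary 3.5.** *For almost every $\rho\in O(n)$ and every admissible $p$ there is $c>0$ such that $\gamma_{A,\rho\mathcal K}(\varepsilon)\ge c\varepsilon^p$ for all $\varepsilon>0$.*

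*Proof.* By Theorem 3.4 and the Borel–Cantelli lemma, almost surely $\gamma(2^{-j})>2^{-jn}/j^2$ for all large $j$. Since $\gamma$ is nondecreasing, and infinite beyond $\operatorname{diam}A$, this settles all $p>n$.

Let $p=n=2$. The function $m(f)=\min_Af$ is concave, Lipschitz and positively homogeneous. By Alexandrov's theorem [6, Section 6.4], it has a second order expansion at almost every $f_0\in\mathbb S$. At such a point, with $x_0=\nabla m(f_0)\in A$, there is $c>0$ such that $m(f_0+w)\ge(f_0+w)\cdot x_0-|w|^2/(4c)$ for all $w$. Taking $w=-2c(a-x_0)$ gives
$$f_0\cdot(a-x_0)\ge c|a-x_0|^2\quad\text{for all }a\in A. \tag{6}$$
The boundary of $\rho\mathcal K^*$ contains at most two unit vectors. For almost every $\rho$ each of them satisfies (6).

Let (3) hold for $\rho\mathcal K$, with $t>0$ and $\tau=t/\varepsilon\le1/10$. By (4), $g\cdot k\le5\tau$, so $g$ is within $6\tau$ of a unit boundary vector of $\mathcal K^*$. Hence $|f-f_0|\le8\tau$ for one of the vectors $f_0$ above. Some $z\in\{x,y\}$ has $r=|z-x_0|\ge\varepsilon/2$. The rescaled form of (4), together with (6), gives $cr^2\le5\tau\varepsilon+8\tau r\le18\tau r$. Thus $t\ge c\varepsilon^2/36$. If instead $\tau>1/10$, then $t\ge\varepsilon^2/(10\operatorname{diam}A)$. □

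## 4. Hölder Continuity of Minimal Points

We use two standard facts. First, each point of a compact set $A'\subset\mathbb R^n$ lies in $Min(A'|\mathcal K)+\mathcal K$. Second, a minimal point of a convex set $A'$ is not interior to $A'+\mathcal K$, so it minimizes some $f\in\mathcal K^*\cap\mathbb S$ over $A'$.

Let $\theta$ be the Hausdorff distance between $\mathcal K\cap B$ and $\mathcal K'\cap B$. Since $d(f,\mathcal K^*)=\max_{k\in\mathcal K\cap B}(-f\cdot k)$, we have
$$d(k',\mathcal K)\le\theta|k'|\ \ (k'\in\mathcal K'),\qquad d(f,\mathcal K^*)\le\theta\ \ (f\in\mathcal K'^*\cap\mathbb S). \tag{7}$$

**Lemma 4.1.** *Let* (1) *hold and $\eta'\in Min(A'|\mathcal K')$. Assume that $A'$ is convex and $\kappa=1$, or that $e+\kappa B\subset\mathcal K'$ with $e\in\mathbb S$, $\kappa>0$. Then some $f\in\mathcal K'^*\cap\mathbb S$ satisfies $f\cdot(\eta'-a)\le2t/\kappa$ for all $a\in A$.*

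*Proof.* In the first case take $f$ which $\eta'$ minimizes over $A'$. In the second case use (2), and separate $\eta'-(2t/\kappa)e$ from the closed convex set $A+\mathcal K'$. □

**Proposition 4.2.** *Suppose that $\gamma_{A,\mathcal K}(\varepsilon)\ge c\varepsilon^p$ for all $\varepsilon>0$, where $c>0$, $p>1$. There are $L,t_0>0$ such that, for all $A'$ satisfying* (1) *and all $\mathcal K'$, with $t,\theta\le t_0$, the following hold.*

(a) *If $A'$ is convex or $\operatorname{int}\mathcal K\ne\emptyset$, then*
$$Min(A'|\mathcal K')\subset Min(A|\mathcal K)+L\big(t^{1/p}+\theta^{1/(p-1)}\big)B.$$

(b) *If $A'$ is compact, then*
$$Min(A|\mathcal K)\subset Min(A'|\mathcal K')+L\big(t^{1/p}+\theta^{1/(p-1)}\big)B.$$

*Proof.* Take $t_0<1$. Let $x,y\in A$, $f\in\mathbb S$ and $s\ge0$ satisfy
$$d(y-x,\mathcal K)\le s+\theta|y-x|,\quad d(f,\mathcal K^*)\le\theta,\quad f\cdot(y-a)\le s\ \text{ for }a\in A. \tag{8}$$
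By Definition 3.1, $c|y-x|^p\le s+\theta|y-x|$. Hence
$$|y-x|\le(2s/c)^{1/p}+(2\theta/c)^{1/(p-1)}. \tag{9}$$

(a) If $\operatorname{int}\mathcal K\neq\emptyset$, choose $e\in\mathbb S$ and $\kappa\in(0,1/2]$ with $e+2\kappa B\subset\mathcal K$, and require $t_0\le\kappa/2$. By (7), each $f\in\mathcal K'^*\cap\mathbb S$ has $f\cdot e\ge2\kappa(1-\theta)-\theta\ge\kappa$. Thus $e+\kappa B\subset\mathcal K'$, and Lemma 4.1 applies in either case.

Given $\eta'\in Min(A'|\mathcal K')$, take $f$ from that lemma. Take $y\in A$ with $|y-\eta'|\le t$, and $x\in Min(A|\mathcal K)$ with $y-x\in\mathcal K$. Then (8) holds with $s=(1+2/\kappa)t$, and (9) bounds $|\eta'-x|$ as required.

(b) Let $y\in Min(A|\mathcal K)$ minimize $f\in\mathcal K^*\cap\mathbb S$ over $A$. Take $y'\in A'$ with $|y'-y|\le t$, then $\eta'\in Min(A'|\mathcal K')$ with $y'-\eta'\in\mathcal K'$, and then $x\in A$ with $|x-\eta'|\le t$. By (7),
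$$d(y-x,\mathcal K)\le2t+\theta|y'-\eta'|\le4t+\theta|y-x|.$$
So (8) holds with $s=4t$, and (9) bounds $|y-\eta'|$. □

**Theorem 4.3.** *Let $A\subset\mathbb R^n$, $n\ge2$, be nonempty, compact and convex, and let $\mathcal K\neq\{0\}$ be a closed convex pointed cone. For almost every $\rho\in O(n)$ the following hold for every $p>n$, and also for $p=2$ if $n=2$.*

(i) *Estimates* (a) *and* (b) *of Proposition 4.2 hold for $A$ and the cone $\rho\mathcal K$.*

(ii) *Let $\Gamma$ be compact-valued, with $\Gamma(u_0)=A$, upper Hölder of order $\ell_1$ and lower Hölder of order $\ell_2$ at $u_0$. If $\operatorname{int}\mathcal K\ne\emptyset$ or $\Gamma$ is convex-valued, then $M(u)=Min(\Gamma(u)|\rho\mathcal K)$ is upper and lower Hölder of order $\min\{\ell_1,\ell_2\}/p$ at $u_0$.*

(iii) *If $\operatorname{int}\mathcal K\ne\emptyset$, the rate of containment of $A$ with respect to $\rho\mathcal K$ satisfies $\delta(\varepsilon)\ge c\varepsilon^p$ for some $c>0$ and all $\varepsilon>0$.*

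*The exceptional null set depends only on $A$ and $\mathcal K$.*

*Proof.* Corollary 3.5 and Proposition 4.2 give (i). Part (ii) is the case $\theta=0$.

For (iii), let $y\in A(\varepsilon)$ and $z\notin A+\rho\mathcal K$. Separation gives $f\in\rho\mathcal K^*\cap\mathbb S$ with $f\cdot(y-a)\le|y-z|$ for all $a\in A$. Take a minimal $x$ with $y-x\in\rho\mathcal K$. Then $\gamma(\varepsilon)\le\gamma(|y-x|)\le|y-z|$. Hence $\gamma\le\hat\delta$, and $\delta\ge\kappa\hat\delta$ by Section 2. □

**Example 4.4.** Let $n=2$ and $A=B$. For any $\mathcal K$, the set $Min(A|\mathcal K)=-(\mathcal K^*\cap\mathbb S)$ is an arc of length at most $\pi$. Let $y\in\mathbb S$ lie outside this arc, at a small distance $\varepsilon$ from an endpoint $-g$. Then $y\in A(\varepsilon)$ and $\sigma(y)\le1+g\cdot y=\varepsilon^2/2$. By Proposition 2.2, the order $1/2$ in $t$ cannot be increased. Rotating $\mathcal K$ shows the same for the order $1$ in $\theta$.

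## 5. The Limiting Order

By Theorem 3.4, a single scale $\varepsilon$ gives $\gamma(\varepsilon)\le\lambda\varepsilon^n$ with probability at most $O(\lambda)$. To exclude $p=n$ we therefore have to use the same part of the boundary at many scales. Let $e_m$ be the last coordinate vector of $\mathbb R^m$.

**Lemma 5.1.** *Let $m\ge3$ and $0<r\le1$. There are a convex body $A\subset\mathbb R^m$ and a Borel set $\Sigma$ of unit vectors, of positive spherical measure, with the following property. For each $k\in\Sigma$ there are $\varepsilon_j\to0^+$, $y_j\in A$ and unit vectors $g_j\perp k$ with $|g_j-e_m|\le r$, such that*

(a) *$g_j\cdot(y_j-a)\le\varepsilon_j^m/j$ for all $a\in A$;*

(b) *no $f\ne0$ with $f\cdot k\ge0$ attains its minimum over $A$ at a point of $B(y_j,\varepsilon_j)$.*

*Proof.* Put $d=m-1\ge2$. Let $Q$ be the closed unit ball of $\mathbb R^d$, with volume $|Q|$, and let $q(x)=|x|^2/2$. Let $\mathcal C$ be the complete metric space of convex 2-Lipschitz functions on $Q$, with the uniform distance. Give $\Omega=\mathbb S^{d-1}\times(-3,3)$ the product $\nu$ of normalized spherical measure and Lebesgue measure.

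For $\Phi\in\mathcal C$ and $0<\lambda<1$, let $\Omega_\lambda(\Phi)$ be the set of those $(v,s)\in\Omega$ for which there are a ball $B(x,\varepsilon)\subset\operatorname{int}Q$ with $0<\varepsilon<\lambda$, and $\xi\in\mathbb R^d$ with $|\xi|<3$, $\xi\cdot v=s$, such that
$$\Phi(x)-\Phi(x')-\xi\cdot(x-x')<\lambda\varepsilon^m\quad\text{for all }x'\in Q, \tag{10}$$
$$\zeta\cdot v>s\quad\text{for all }x'\in B(x,\varepsilon),\ \zeta\in\partial\Phi(x'). \tag{11}$$
The subdifferential has a closed graph jointly in $(\Phi,x')$, so this condition on $(\Phi,v,s)$ is open. In particular, a compact subset of $\Omega_\lambda(\Phi)$ stays in $\Omega_\lambda(\Phi')$ for all $\Phi'$ near $\Phi$.

Define
$$I(\Phi)=\iint_{Q\times Q}\frac{dx\,dx'}{|\nabla\Phi(x)-\nabla\Phi(x')|}.$$
Since $d\ge2$, the function $1/|x-x'|$ is integrable, and $I_0=I(q)+1$ is finite. Let $\mathcal S$ be the set of strongly convex $\Phi$ with Lipschitz constant less than $2$ and $I(\Phi)<I_0$. It contains $q$.

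*Claim.* There are $c_0,c_1>0$, depending only on $d$, with the following property. If $\Phi\in\mathcal S$, $0<\lambda<1$, and $F\subset\Omega$ is compact with $\nu(F)\le c_0$, then there are $\Phi'\in\mathcal S$ arbitrarily near $\Phi$ with $\nu(\Omega_\lambda(\Phi')\setminus F)\ge c_1\lambda$.

We prove the Claim in Steps 1–4.

*Step 1. Flattening.* By strong convexity and dominated convergence, $I(\Phi+bq)\to I(\Phi)$ as $b\to0^+$. Fix a small $b>0$ with $I(\Phi+bq)<I_0$ and $\operatorname{Lip}\Phi+b<2$.

Approximate $\Phi$ uniformly by maxima $\Pi$ of finitely many of its affine supports at interior points. Their gradients converge to $\nabla\Phi$ almost everywhere, and the integrand of $I(\Pi+bq)$ is at most $1/(b|x-x'|)$. So we can fix $\Pi$ such that $H=\Pi+bq$ belongs to $\mathcal S$ and is as near $\Phi$ as we wish.

*Step 2. Inserting small cones.* Put
$$\Psi(z)=q(z)-\tfrac12\sum_{w\in\mathbb Z^d}\big(\tfrac12-|z-w|\big)_+^2.$$
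On $B(w,1/2)$ we have $\Psi(z)=|z-w|/2+w\cdot z+\text{const}$, and outside these balls $\Psi=q$. The function $\Psi$ is $C^1$ off the lattice and convex. Moreover $-1/8\le\Psi-q\le0$ and $|\nabla\Psi-\nabla q|\le1/2$. For small $\varepsilon>0$ define
$$\lambda'=\lambda/5^{m+1},\qquad\omega=\lambda'\varepsilon^{d-1},\qquad\tau=\omega\varepsilon,\qquad\Phi_\varepsilon(x)=\Pi(x)+b\varepsilon^2\Psi(x/\varepsilon)+\omega q(x).$$
Then $\Phi_\varepsilon$ is strongly convex and tends to $H$ in the Lipschitz norm as $\varepsilon\to0$. We show that $I(\Phi_\varepsilon)\to I(H)$, so that $\Phi_\varepsilon\in\mathcal S$ for small $\varepsilon$.

Let $\mu(z,z')=(\nabla\Psi(z)-\nabla\Psi(z'))\cdot(z-z')$. It is invariant under simultaneous integer shifts, and $\mu\ge|z-z'|^2-|z-z'|$. It is positive almost everywhere, since $\Psi$ can be affine on a segment only if the line of that segment meets $\mathbb Z^d$. By monotonicity of $\nabla\Pi$,
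$$|\nabla\Phi_\varepsilon(x)-\nabla\Phi_\varepsilon(x')|\,|x-x'|\ge\omega|x-x'|^2+b\varepsilon^2\mu(x/\varepsilon,x'/\varepsilon).$$
On $\{|x-x'|\ge2\varepsilon\}$ the integrand of $I(\Phi_\varepsilon)$ is thus at most $2/(b|x-x'|)$, and this part of the integral tends to $I(H)$. The remaining part is
$$\lesssim\frac1{\lambda'}\int_{[0,1]^d}\int_{|z'-z|<2}\frac{|z-z'|\,dz'\,dz}{|z-z'|^2+(b/\omega)\mu(z,z')},$$
which tends to $0$ by dominated convergence, since $\omega\to0$.

*Step 3. Each cone contributes to $\Omega_\lambda$.* Let $x_i$ run through the points of $\varepsilon\mathbb Z^d$ for which $B(x_i,\varepsilon/2)$ lies in an open subset of $Q$ on which $\Pi$ is affine. Their number is $(|Q|+o(1))\varepsilon^{-d}$. Put $\xi_i=\nabla\Pi(x_i)+(b+\omega)x_i$. For $|x'-x_i|<\varepsilon/2$,
$$\partial\Phi_\varepsilon(x')=\xi_i+\tfrac{b\varepsilon}2\,\partial|\cdot|(x'-x_i)+\omega(x'-x_i).$$
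We show that for small $\varepsilon$
$$G_i=\{(v,s)\mid\tau\le\xi_i\cdot v-b\varepsilon/2-s\le2\tau\}\subset\Omega_\lambda(\Phi_\varepsilon).$$
Let $(v,s)\in G_i$ and $x=x_i-\varepsilon v/4$. The formula for $\partial\Phi_\varepsilon$ gives (11) on $B(x,\varepsilon/5)$. It also shows that $\zeta=\nabla\Phi_\varepsilon(x)$ satisfies $0<\zeta\cdot v-s\le2\tau$.

Put $\xi=\zeta-(\zeta\cdot v-s)v$. The left side of (10) is at most $2\tau|x-x'|-W$, where
$$W=\Phi_\varepsilon(x')-\Phi_\varepsilon(x)-\zeta\cdot(x'-x)\ge0.$$
If $R=|x-x'|/\varepsilon\ge2$, the bounds on $\Psi-q$ give, for small $\varepsilon$,
$$W\ge b\varepsilon^2\big(\tfrac{R^2}2-\tfrac R2-\tfrac18\big)\ge\tfrac{b\varepsilon}4|x-x'|\ge2\tau|x-x'|.$$
So the left side of (10) never exceeds $4\tau\varepsilon<\lambda(\varepsilon/5)^m$. This is (10) for the radius $\varepsilon/5$.

*Step 4. Counting.* Let $\chi=\sum_i\mathbf 1_{G_i}$. Since $\nu(G_i)=\tau$, we have $\int\chi\,d\nu\to\lambda'|Q|$. If $(v,s)\in G_i\cap G_l$, then $|(\xi_i-\xi_l)\cdot v|\le\tau$. Hence
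$$\nu(G_i\cap G_l)\lesssim\tau^2/|\xi_i-\xi_l|\qquad(i\ne l). \tag{12}$$
As $|\xi_i-\xi_l|\ge b|x_i-x_l|$, dominated convergence gives $\varepsilon^{2d}\sum_{i\ne l}|\xi_i-\xi_l|^{-1}\to I(H)$. Therefore
$$\limsup_{\varepsilon\to0}\int\chi^2\,d\nu\lesssim\lambda'+\lambda'^2I_0\lesssim\lambda'.$$

Take a continuous, compactly supported $\phi$ on $\Omega$ with $\mathbf 1_F\le\phi\le1$ and $\int\phi^2d\nu\le2c_0$. Then
$$\int\chi\phi\,d\nu\to\lambda'\Lambda,\qquad\text{where }\ \Lambda=\int_Q\int_{\mathbb S^{d-1}}\phi(v,\nabla H(x)\cdot v)\,dv\,dx.$$
To bound $\Lambda$, let $\chi_h(v,s)=h^{-1}|\{x\in Q\mid0\le\nabla H(x)\cdot v-s\le h\}|$. The argument for (12) gives $\int\chi_h^2\,d\nu\lesssim I(H)$, and $\int\chi_h\phi\,d\nu\to\Lambda$ as $h\to0$. By the Cauchy–Schwarz inequality, $\Lambda\lesssim\sqrt{c_0I_0}$.

Fix $c_0$, depending only on $d$, so that this forces $\Lambda\le|Q|/4$. Then $\int_{\Omega\setminus F}\chi\,d\nu\ge\lambda'|Q|/2$ for small $\varepsilon$, and
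$$\nu(\{\chi>0\}\setminus F)\ge\frac{(\lambda'|Q|/2)^2}{\int\chi^2d\nu}\ge c_1\lambda.$$
By Step 3 the Claim holds with $\Phi'=\Phi_\varepsilon$.

*Step 5. Conclusion.* Let $\Phi\in\mathcal S$ have $\nu(\Omega_\lambda(\Phi))\le c_0$. Apply the Claim to a compact $F\subset\Omega_\lambda(\Phi)$ with $\nu(\Omega_\lambda(\Phi)\setminus F)<c_1\lambda/2$. It yields an arbitrarily small change of $\Phi$, within $\mathcal S$, that increases $\nu(\Omega_\lambda)$ by at least $c_1\lambda/2$. A bounded number of such changes makes this measure exceed $c_0$.

Thus $\{\Phi\mid\nu(\Omega_\lambda(\Phi))>c_0\}$ is open and dense in the closure of $\mathcal S$. By Baire's theorem some $\Phi$ lies in these sets for all $\lambda=1/j$, $j\ge2$. The sets $\Omega_{1/j}(\Phi)$ decrease, so their intersection $\Omega_0$ has measure at least $c_0$.

Put $\alpha=r/3$ and
$$A=\{(x,z)\mid x\in Q,\ \alpha\Phi(x)\le z\le\max\alpha\Phi+2\}.$$
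Let $\Sigma$ consist of the normalized vectors $(v,\alpha s)$ with $(v,s)\in\Omega_0$. Given such a vector, take $x,\varepsilon,\xi$ for $\lambda=1/j$. Let $\varepsilon_j=\varepsilon$ and $y_j=(x,\alpha\Phi(x))$, and let $g_j$ be the normalization of $(-\alpha\xi,1)$. Then (10) gives (a).

Every boundary point of $A$ in $B(y_j,\varepsilon_j)$ lies on the graph of $\alpha\Phi$ over $B(x,\varepsilon)$. Its inner normals are positive multiples of vectors $(-\alpha\zeta,1)$ with $\zeta$ as in (11). Their scalar product with $(v,\alpha s)$ is negative, which gives (b). □

**Theorem 5.2.** *Let $n\ge3$ and let $\mathcal K\ne\{0\}$ be a pointed polyhedral cone, for instance $\mathbb R^n_+$. There are a convex body $A$ and a set of $\rho\in O(n)$ of positive measure such that, for each of these $\rho$:*

(i) *for some convex-valued $\Gamma$ with $\Gamma(u_0)=A$, upper and lower Hölder of order $1$ at $u_0$, the mapping $Min(\Gamma(\cdot)|\rho\mathcal K)$ is not upper Hölder of order $1/n$ at $u_0$;*

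(ii) *there is no $L$ such that $Min(A|\mathcal K')\subset Min(A|\rho\mathcal K)+L\theta^{1/(n-1)}B$ for all $\mathcal K'$ at a small distance $\theta$ from $\rho\mathcal K$.*

*Proof.* The cone $\mathcal K^*$ has a facet $\mathcal K^*\cap k_0^\perp$ with $k_0\in\mathcal K\cap\mathbb S$. Take a unit vector $f_0$ in its relative interior. Choose $r\le1$ so that the facet contains $k_0^\perp\cap B(f_0,3r)$, and apply Lemma 5.1 with $m=n$.

Consider those $\rho$ with $k=\rho k_0\in\Sigma$ and $|\rho f_0-e_n|<2r$. Given $k\in\Sigma$, the vector $\rho f_0$ is uniform on $\mathbb S\cap k^\perp$, and this sphere meets $B(e_n,r)$. So these $\rho$ form a set of positive measure.

For such $\rho$ we have $g_j\in\rho\mathcal K^*\subset\{f\mid f\cdot k\ge0\}$. By (b), $y_j\in A(\varepsilon_j)$, and by (a), $\sigma(y_j)\le\varepsilon_j^n/j$. Proposition 2.2 now gives (i).

For (ii), let $y_j'$ minimize $g_j\cdot a+(2\varepsilon_j^{n-1}/j)|a-y_j|$ over $a\in A$. By (a), $|y_j'-y_j|\le\varepsilon_j/2$. Also $y_j'$ minimizes over $A$ a linear functional $g_j+w_j$ with $|w_j|\le2\varepsilon_j^{n-1}/j$. Turning $\rho\mathcal K$ through an angle $O(\varepsilon_j^{n-1}/j)$ gives a cone $\mathcal K'$ with $g_j+w_j\in\operatorname{int}\mathcal K'^*$. Then $y_j'\in Min(A|\mathcal K')$, while $d(y_j',Min(A|\rho\mathcal K))\ge\varepsilon_j/2$. □

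## 6. Vector Optimization Problems

Let $A_0\subset\mathbb R^N$ be nonempty, compact and convex, and let $T$ be an $n\times N$ matrix, $n\ge2$. We consider the problems
$$\mathcal K-\min F_u(x)\quad\text{subject to }x\in A(u),$$
where $A(u)$ is compact, $F_u:A(u)\to\mathbb R^n$ is continuous, $A(u_0)=A_0$ and $F_{u_0}=T$. The performance mapping and the solution mapping are
$$P(u)=Min(F_u(A(u))|\mathcal K),\qquad S(u)=\{x\in A(u)\mid F_u(x)\in P(u)\}.$$
We assume that for $u$ near $u_0$, with $t=L\|u-u_0\|^\ell$,
$$A(u)\subset A_0+tB,\qquad A_0\subset A(u)+tB,\qquad|F_u(x)-Tx|\le t\ \text{ on }A(u). \tag{13}$$
In [2, Theorem 5.5] upper Hölder continuity of $P$ is derived from a strong minimality assumption on the solution set. For almost every $T$ no such assumption is needed.

**Theorem 6.1.** *For almost every $T$ the following holds. Let* (13) *be satisfied, and assume that $\operatorname{int}\mathcal K\ne\emptyset$ or that all sets $F_u(A(u))$ are convex. Then at $u_0$*

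(i) *$P$ is upper and lower Hölder of order $\ell/p$ for every admissible $p$;*

(ii) *$S$ is upper and lower Hölder of order $\ell/q$ for every $q>n+1$.*

*Proof.* The standard Gaussian measure on matrices is invariant under $T\mapsto\rho^{-1}T$, and $\gamma_{\rho^{-1}TA_0,\mathcal K}=\gamma_{TA_0,\rho\mathcal K}$. By Corollary 3.5 and Fubini's theorem, for almost every $T$ and each admissible $p$ we have $\gamma_{TA_0,\mathcal K}(\varepsilon)\ge c\varepsilon^p$ for some $c>0$. The sets $TA_0$ and $F_u(A(u))$ satisfy (1) with $(1+\|T\|)t$ in place of $t$. So Proposition 4.2 gives (i).

Now apply the same reasoning in $\mathbb R^{n+1}$, to the cone $\mathcal K\times\mathbb R$ and the maps $T_lx=(Tx,l\cdot x)$, $l\in\mathbb R^N$. By Fubini's theorem, for almost every $T$ almost every $l$ has the following property: for each $q>n+1$, the chord rate of $T_lA_0$ is at least $c\varepsilon^q$ for some $c>0$. Choose a basis $l_1,\dots,l_N$ of $\mathbb R^N$ among these $l$.

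Suppose that $x,z\in A_0$, $f\in\mathcal K^*\cap\mathbb S$ and $s\ge0$ satisfy
$$d(Tx-Tz,\mathcal K)\le s,\qquad f\cdot(Tx-Ta)\le s\ \text{ for all }a\in A_0. \tag{14}$$
Definition 3.1, with the functional $(f,0)$, gives $c|T_{l_i}(x-z)|^q\le s$ for every $i$. Hence
$$|x-z|\le L_1s^{1/q}, \tag{15}$$
where $L_1$ does not depend on $x,z,f,s$.

Let $x'\in S(u)$. Take $x\in A_0$ with $|x-x'|\le t$, and $z\in S(u_0)$ with $Tx-Tz\in\mathcal K$. Lemma 4.1, applied to $F_u(x')$, provides $f$ such that (14) holds with $s=O(t)$. By (15), $|x'-z|=O(t^{1/q})$.

Conversely, let $x\in S(u_0)$, and let $Tx$ minimize $f\in\mathcal K^*\cap\mathbb S$ over $TA_0$. Take $x'\in A(u)$ with $|x-x'|\le t$, then $z'\in S(u)$ with $F_u(x')-F_u(z')\in\mathcal K$, and then $z\in A_0$ with $|z-z'|\le t$. Again (14) holds with $s=O(t)$, so $|x-z'|=O(t^{1/q})$. □

The range of $q$ cannot be enlarged for any cone.

**Proposition 6.2.** *Let $n\ge2$ and $N=n+1$. There is a convex body $A_0\subset\mathbb R^N$ with the following property. For each $T$ in a set of positive measure there is a perturbation* (13), *with $\ell=1$, $F_u=T$ and convex $A(u)$, for which $S$ is not upper Hölder of order $1/(n+1)$ at $u_0$.*

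*Proof.* Let $A_0$ be the body of Lemma 5.1 for $m=n+1$ and $r=1/2$. Consider those $T$ whose kernel is spanned by some $k\in\Sigma$ and for which $T^\top\mathcal K^*$ contains all unit vectors of $k^\perp\cap B(e_m,1/2)$. These vectors form a compact subset of an open half-space, and $\operatorname{int}\mathcal K^*\ne\emptyset$. So, among matrices with a given kernel $\mathbb Rk$, the second condition holds on a nonempty open set. The kernel of a Gaussian matrix is uniformly distributed, and given the kernel the matrix is Gaussian on $k^\perp$. Hence these $T$ form a set of positive measure.

Fix such a $T$. Each point of $S(u_0)$ minimizes over $A_0$ a nonzero functional $T^\top f$, and $T^\top f\perp k$. By (b), $d(y_j,S(u_0))\ge\varepsilon_j$.

Put $t_j=2\varepsilon_j^m/j$ and $z_j=y_j-t_jg_j$, passing to a subsequence so that the $t_j$ are distinct. Let $u_0=0$, $A(t_j)=\operatorname{conv}(A_0\cup\{z_j\})$, and $A(u)=A_0$ for all other $u\in\mathbb R$. By (a), $z_j$ is the unique minimizer of $g_j\in T^\top\mathcal K^*$ over $A(t_j)$. So $z_j\in S(t_j)$, while
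$$d(z_j,S(u_0))\,t_j^{-1/m}\ge(\varepsilon_j-t_j)\,t_j^{-1/m}\to\infty.\qquad\square$$

## References

[1] I. Bárány, D. G. Larman: Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[2] E. M. Bednarczuk: Upper Hölder continuity of minimal points, Journal of Convex Analysis 9 (2002) 327–338.

[3] E. M. Bednarczuk: Hölder-like properties of minimal points in vector optimization, Control and Cybernetics 31 (2002), No. 3.

[4] E. M. Bednarczuk: Stability analysis for parametric vector optimization problems, Dissertationes Mathematicae 442 (2007).

[5] M. J. Cánovas, M. A. López, B. Mordukhovich, J. Parra: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization, arXiv:1907.09985 (2019).

[6] L. C. Evans, R. F. Gariepy: Measure Theory and Fine Properties of Functions, CRC Press (1992).

[7] G. Ewald, D. G. Larman, C. A. Rogers: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

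[8] X.-F. Hu, X.-W. Xue: Upper Hölder continuity of parametric vector optimization problems, Journal of Inequalities and Applications (2016) 2016:314.

[9] L. Jiao, J. H. Lee, T.-S. Pham: Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983 (2026).

[10] R. Kaufman: On Hausdorff dimension of projections, Mathematika 15 (1968) 153–155.

[11] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[12] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press (2014).
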